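# Many-server queues with customer abandonment: Idle servers and reference densities in their diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of Erlang's insensitive product form survives in the diffusion models of He and Dai for $GI/Ph/n+GI$ queues. We work under a natural stability condition, with the covariance matrix of the many-server limit or a scalar multiple of it. For Poisson arrivals and any service and patience distributions allowed by the models, the stationary density is asymptotic, in a total variation sense, to a constant multiple of the product-form Gaussian density as the number of idle servers grows. We give a formula for the constant. An analogous result holds for renewal arrivals if the patience hazard rate never exceeds the smallest service hazard rate. The exponent of this tail is insensitive to the service distribution if and only if the interarrival times have coefficient of variation one. With deterministic arrivals it can also depend on patience. Finally, we test the reference densities proposed for computing the stationary distribution. The one for underloaded queues is always valid. The Gaussian one fails for every service distribution with at least two phases once the abandonment rate is large enough, and we construct a valid replacement.

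## 1. Introduction

This paper concerns the servers, rather than the waiting line, in the diffusion models of a many-server queue. Suppose that arrivals are Poisson. If there are infinitely many servers, the stationary numbers of customers in the service phases are independent Poisson random variables. If there are $n$ servers and no waiting room, the same product form holds after truncation. In both cases the number of busy servers depends on the service distribution only through its mean (Sevastyanov, 1957). A waiting room destroys this property. *Does the product form come back when many servers are idle?*

The question arises from the numerical method of He and Dai (2011). They approximate a $GI/Ph/n+GI$ queue by a diffusion process with one coordinate per service phase, and they compute its stationary density $g$ by a variant of the algorithm of Dai and Harrison (1992). The method needs a *reference density*, that is, an integrable function $r>0$ such that

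$$\int_{\mathbb R^d}\frac{g(x)^2}{r(x)}\,dx<\infty. \tag{1.1}$$

They take $r$ to be a product over the phases. Its right tails come from a conjecture on the queue length. Its left tails are borrowed from exponential service, on the strength of numerical experiments. Condition (1.1) involves the decay of $g$ in every direction, and it was not verified.

We obtain four results.

1. The vector of customers in service obeys an explicit product-form Gaussian bound, whose exponent does not involve the patience distribution (Theorem 1).
2. For Poisson arrivals the answer to our question is yes. Deep in the idle region, $g$ is asymptotically a constant $C$ times the infinite-server density (Theorem 2). With exponential patience, $C=1$ exactly when the abandonment rate equals the exponential decay rate of the service time tail. The theorem also covers renewal arrivals when customers are sufficiently patient, and so it covers the $GI/Ph/n$ limit without abandonment.
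3. Insensitivity fails whenever the interarrival coefficient of variation differs from one. With deterministic arrivals, abandonment can change the Gaussian exponent itself (Theorem 3).
4. The proposed reference densities satisfy (1.1) in a range that includes all but one of the runs in the examples of He and Dai. The Gaussian one violates (1.1) at large abandonment rates whenever there are at least two phases. A product in different coordinates repairs it (Theorem 4).

For exponential service, $g$ is explicit; see Halfin and Whitt (1981) and Garnett, Mandelbaum and Reiman (2002). For phase-type service, the diffusion limit is due to Dai, He and Tezcan (2010), and the hazard rate refinement follows Reed and Tezcan (2012). Dieker and Gao (2013) proved that the limit is positive recurrent. Dai, Dieker and Gao (2014) proved convergence of the stationary distributions of $GI/Ph/n+M$ queues.

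Earlier work on idle servers gives bounds. Without abandonment, Goldberg (2013) proved a Gaussian lower bound on their tail for general service times. He noted that its precise behavior was understood only for exponential, $H_2^*$ and deterministic service. For multiclass Markovian models, which include hyperexponential service, Gamarnik and Stolyar (2012) and Arapostathis, Hmedi and Pang (2021) proved exponential and sub-Gaussian bounds without sharp constants. On the queue side, Goldberg, Mukherjee and Li (2018) found the tail exponent for $M/H_2/n+M$ when the abandonment rate is below both service rates, and thereby disproved the conjecture of He and Dai. They suggested that the reference density should nevertheless be valid. Theorem 4 confirms this in their parameter range and refutes it in general. We know of no earlier exact asymptotics for the idle tail with general phase-type service, even without abandonment.

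Two ideas are borrowed. A smoothed quadratic form in the customers in service was used as part of a Lyapunov function by Dieker and Gao (2013), with a matrix obtained from an existence theorem. We use an explicit matrix, for which an exact identity gives the sharp constant. The convolution equation in the proof of Proposition 2 is of the kind used by Reed (2009) and Mandelbaum and Momčilović (2012).

Section 2 sets up the models, and Section 3 proves the Gaussian bound. Section 4 treats idle servers and Section 5 treats reference densities. Section 6 concludes. The three propositions are proved in the appendix.

### Notation

A prime on a vector or matrix denotes transposition, and $e$ is the vector of ones. Positive parts, negative parts and inequalities of vectors are taken entrywise. We write $\preceq$ for the order of symmetric matrices and $\Phi$ for the standard normal distribution function. The letters $c$ and $K$ denote positive finite constants that may change from line to line. A stationary process written without a time argument denotes its value at a fixed time.

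## 2. Diffusion models

### 2.1. The diffusion process

The service time is phase-type with initial distribution $p$, rate vector $\nu$ and transient routing matrix $P$. It has mean $1/\mu$, distribution function $F=1-\bar F$ and density $f$. The squared coefficients of variation of the interarrival and service times are $c_a^2$ and $c_s^2$. Put

$$R=(I-P')\operatorname{diag}(\nu),\qquad \gamma=\mu R^{-1}p,\qquad \Gamma=\operatorname{diag}(\gamma).$$

Then $e'\gamma=1$. We assume that each of the $d$ phases can be visited, so that $\gamma_0=\min_j\gamma_j>0$.

For $x\in\mathbb R^d$ write

$$q=(e'x)^+,\qquad z=x-pq.$$

These are the scaled queue length and the centered, scaled vector of customers in service. The diffusion model is

$$dX(t)=b(X(t))\,dt+\sigma\,dB(t),\qquad b(x)=-\beta\mu p-Rz-p\,\eta(q), \tag{2.1}$$

where $B$ is a standard Brownian motion and $\beta\in\mathbb R$ is the spare capacity. We write $N=e'X$, $Q=N^+$ and $Z=X-pQ$. Thus $N^-$ is the scaled number of idle servers.

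Throughout, $\eta$ is nondecreasing and Lipschitz, $\eta(0)=0$, and

$$\beta\mu+\eta(\infty)>0. \tag{2.2}$$

The first model of He and Dai has $\eta(q)=\alpha q$. The second has $\eta(q)=\int_0^qh(\sqrt n\,u/\lambda_n)\,du$, where $h$ is the bounded patience hazard rate and $\lambda_n$ is the arrival rate. In the second model $\eta(\infty)=\infty$ whenever patience times are finite.

The covariance $\Sigma=\sigma\sigma'$ is that of the many-server limit. By Proposition 1 below, it equals

$$\Sigma=\Sigma_0+\mu(c_a^2-1)pp',\qquad \Sigma_0=R\Gamma+\Gamma R'. \tag{2.3}$$

He and Dai also keep the traffic intensity $\rho$ in the covariance. Their matrix is $\varrho\Sigma$ with $\varrho=\rho$ if $\rho\le1$. It is $\varrho\Sigma$ with $\varrho=(1+\rho)/2$ if $\rho>1$, arrivals are Poisson and service is hyperexponential. These cases include all their examples, and we do not treat the others. Dividing $X$ by $\sqrt\varrho$ gives a model with covariance $\Sigma$ and parameters $\beta/\sqrt\varrho$ and $\eta(\sqrt\varrho\,\cdot)/\sqrt\varrho$. We therefore take $\varrho=1$ until Section 5.

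### 2.2. The infinite-server process

The centered process $Y=X+\beta\gamma$ satisfies

$$dY(t)=\big(-RY(t)+b_1(Q(t))\big)dt+\sigma\,dB(t),\qquad b_1(q)=qRp-\eta(q)p. \tag{2.4}$$

Deleting $b_1$ gives the infinite-server diffusion. Let

$$U(t)=\int_0^te^{-R(t-s)}\sigma\,dB(s),\qquad \Xi_t=\int_0^te^{-Rs}\Sigma e^{-R's}ds,\qquad \Xi=\Xi_\infty .$$

Let $\phi$ be the normal density with mean $-\beta\gamma$ and covariance $\Xi$. By (2.3),

$$v:=e'\Xi e=1+(c_a^2-1)\mu\int_0^\infty\bar F(t)^2dt, \tag{2.5}$$

which is the heavy-traffic peakedness (Whitt, 1984). If $c_a^2=1$, then $\Xi=\Gamma$, $v=1$, and $\phi$ is a product density.

Define

$$w(t)=e^{-R't}e,\qquad m(t)=\gamma'w(t)=\mu\int_t^\infty\bar F(s)\,ds,\qquad \tau=\max\{1,c_a^2\}.$$

The entry $w_j(t)$ is the probability that a service now in phase $j$ lasts more than $t$ further time units. In particular $p'w(t)=\bar F(t)$ and $w(t)'Rp=f(t)$.

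**Proposition 1.**

(a) *The limit covariance is given by (2.3). It is positive definite, and $\Sigma\preceq\tau\Sigma_0$.*

(b) *There are $\kappa>0$ and $w_*\ge0$ such that $w(t)/m(t)\to w_*$, $R'w_*=\kappa w_*$ and $p'w_*=\kappa/\mu$. The function $\kappa(t)=-\dot m(t)/m(t)$ tends to $\kappa$ and is bounded away from zero and infinity. Also $|e^{-Rt}|\le Km(t)$.*

(c) *For $s\le t$, the covariance $\Lambda(s,t)=\int_0^sw(s-r)'\Sigma w(t-r)\,dr$ of $e'U(s)$ and $e'U(t)$ satisfies*

$$\Lambda(s,t)=\sum_j\gamma_j(1-w_j(s))w_j(t)+\mu\int_0^s\big(F(r)+c_a^2\bar F(r)\big)\bar F(r+t-s)\,dr\ \ge0. \tag{2.6}$$

*Moreover $e'\Xi w(t)\ge c\,m(t)$, and hence $e'\Xi w_*>0$.*

Thus $\kappa$ is the exponential decay rate of $\bar F$.

## 3. A Gaussian bound for the customers in service

Put

$$V(x)=\sum_{j=1}^d\frac{z_j^2}{2\gamma_j},\qquad H(q)=\int_0^q\eta(s)\,ds,\qquad a^*=\frac{2(\beta\mu+\eta(\infty))}{\mu(c_a^2+c_s^2)}\in(0,\infty].$$

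For $0<\theta<1$, let $n_\theta=\mu\gamma-(1-\theta)\Gamma R'e$ and

$$D_\theta=\max\{(n_\theta'\xi)^2:\ p'\xi=0,\ \xi'\Sigma_0\xi\le1\},\qquad a_\theta=\frac{2}{\mu(1+c_a^2)+D_\theta/(\theta(1-\theta))}.$$

The number $a_\theta$ is continuous in $\theta$. For hyperexponential service, $\Gamma R'e=\mu p$ and $\Sigma_0=2\mu\operatorname{diag}(p)$. The Cauchy–Schwarz inequality then gives

$$D_\theta=\frac\mu2\Big(\sum_jp_j\frac{\mu^2}{\nu_j^2}-1\Big)=\frac{\mu(c_s^2-1)}4,\qquad a_{1/2}=\frac{2}{\mu(c_a^2+c_s^2)}. \tag{3.1}$$

**Theorem 1.** *The process $X$ has a unique stationary distribution, with a positive continuous density $g$. Let $0<\theta<1/\tau$, and let $W$ be either*

(i) *$W=\theta V+aq$ with $0\le a<a^*$, or*

(ii) *$W=\theta V+aH(q)$ with $0<a<a_\theta$, provided that $\eta(\infty)=\infty$.*

*Then $\mathbb Ee^{W(X)}<\infty$, and $g(x)\le Ke^{-W(x)}$ for all $x$.*

*Proof.* Let $\mathcal G$ be the generator of $X$, and write

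$$\mathcal HW=e^{-W}\mathcal Ge^W=\mathcal GW+\tfrac12\nabla W'\Sigma\nabla W.$$

We use the Foster–Lyapunov criterion for a nondegenerate diffusion with Lipschitz coefficients (Meyn and Tweedie, 1993). If $L\ge0$ is $C^2$, tends to infinity and satisfies $\mathcal GL\le-cL+K$, then there is a unique stationary distribution, and $L$ is integrable under it.

*Step 1: the basic identity.* Fix a convex $C^2$ function $\chi$ with $\chi(s)=s^+$ for $|s|\ge1$. Let $\delta\in[0,1]$ be its derivative at $e'x$, and set

$$\tilde z=x-p\chi(e'x),\qquad y=\Gamma^{-1}\tilde z,\qquad \tilde V=\tfrac12\tilde z'y,\qquad \xi=\nabla\tilde V=y-\delta(p'y)e.$$

Then $p'\xi=(1-\delta)p'y$. Since $R\Gamma e=\mu p$, we also have $R\tilde z=R\Gamma\xi+\mu\delta(p'y)p$. Hence

$$\xi'R\tilde z=\tfrac12\xi'\Sigma_0\xi+\mu\delta(1-\delta)(p'y)^2. \tag{3.2}$$

Next, $|z|\le K(1+|\xi|)$. Indeed, $\xi=y$ if $e'x\le-1$. Otherwise $|e'\tilde z|\le1$, and we use $\delta p'y=e'\tilde z-\gamma'\xi$.

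The quantities $\tilde z-z$ and $(1-\delta)\eta(q)$ are bounded. Both $\xi$ and the Hessian of $\tilde V$ are $O(1+|z|)$. So (3.2) and $\Sigma\preceq\tau\Sigma_0$ give

$$\mathcal H(\theta\tilde V)\le-\tfrac12\theta(1-\theta\tau)\,\xi'\Sigma_0\xi+K(1+|z|)\le K-c|z|^2. \tag{3.3}$$

Since $\theta$ and $a$ may be increased slightly, errors of order $1+|z|$ in $W$ are harmless, as are errors of order $q$ in case (ii). In particular we may replace $V$ by $\tilde V$.

*Step 2: case (i).* We may take $a>0$. The workload vector $\omega=\mu(R')^{-1}e$ satisfies $\omega'p=1$ and $\gamma'\omega=(1+c_s^2)/2$. Hence $\omega'x=\omega'z+q$ and $\omega'\Sigma\omega=\mu(c_a^2+c_s^2)$, and

$$\mathcal H(a\omega'x)=a\Big(\mu(e'x)^--\beta\mu-\eta(q)+\frac{a\mu}2(c_a^2+c_s^2)\Big).$$

This is at most $K(1+|z|)$ everywhere. It is at most $-c$ for large $q$, because $a<a^*$. Together with (3.3), the first bound gives $\mathcal H(\theta\tilde V+a\omega'x)\le K-c|z|^2$. For $L_0=e^{\theta\tilde V}$ and $L_1=e^{a\omega'x}$ we therefore have

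$$\mathcal GL_0\le-L_0+K,\qquad \mathcal GL_1\le-cL_1+KL_0,\qquad \mathcal G(L_0L_1)\le-L_0L_1+KL_1 .$$

The criterion applies to $L_0L_1+K_1L_1+K_2L_0$, with first $K_1$ and then $K_2$ chosen large. This proves existence, uniqueness and the moment bound in case (i).

*Step 3: case (ii).* By mollifying $\eta$, choose a $C^2$ function $\psi$ that vanishes on $(-\infty,1]$, such that $\ddot\psi$ and $\dot\psi-a\eta$ are bounded on $[1,\infty)$. Put $\tilde W=\theta\tilde V+\psi(e'x)$.

For $e'x\le1$, (3.3) applies to $\tilde W$. For $e'x\ge1$ we have $\delta=1$, $p'\xi=0$ and $p'y=-\gamma'\xi$. Hence

$$e'Rz=e'R\Gamma\xi-\mu\gamma'\xi,\qquad e'\Sigma\xi=e'R\Gamma\xi,\qquad \xi'\Sigma\xi=\xi'\Sigma_0\xi .$$

Also $e'\Sigma e=\mu(1+c_a^2)$. Writing $\eta$ for $\eta(q)$, we obtain

$$\mathcal H\tilde W=-\frac{\theta(1-\theta)}2\xi'\Sigma_0\xi+a\eta\,n_\theta'\xi-a\Big(1-\frac{a\mu(1+c_a^2)}2\Big)\eta^2+O(1+|\xi|+\eta).$$

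The quadratic form in $(\xi,\eta)$ is negative definite on $\{p'\xi=0\}$ because $a<a_\theta$. So $\mathcal H\tilde W\to-\infty$ as $|x|\to\infty$, and the criterion applies to $e^{\tilde W}$.

*Step 4: the pointwise bound.* The stationary distribution has a continuous density $g\in W^{1,2}_{\rm loc}$ that solves $\operatorname{div}(\frac12\Sigma\nabla g-bg)=0$ weakly (Bogachev, Krylov and Röckner, 2001). Harnack's inequality (Gilbarg and Trudinger, 2001, Theorem 8.20) gives $\sup g\le K\inf g$ on a ball. The constant depends only on $d$, $\Sigma$ and a bound for the radius times the supremum of $|b|$ on the fourfold ball. Thus $g>0$, and the constant is uniform over the balls with center $x$ and radius $1/(1+|x|)$.

The oscillation of $W$ on these balls is also bounded. Hence $g(x)\le K(1+|x|)^de^{-W(x)}\,\mathbb Ee^{W(X)}$. Increasing $\theta$ and $a$ slightly removes the polynomial factor. ∎

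## 4. Tail behavior of the number of idle servers

### 4.1. Exact asymptotics

Consider the following two conditions.

**(A)** $c_a^2=1$.

**(B)** The Lipschitz constant of $\eta$ is at most $\inf_{t\ge0}f(t)/\bar F(t)$.

Condition (A) holds for Poisson arrivals and puts no further restriction on service or patience. Condition (B) allows any $c_a^2$, and it holds when there is no abandonment. For vectors $k$ and $y$, put

$$\mathcal E(k,y)=\exp\big(-k'y-\tfrac12k'\Xi k\big).$$

**Theorem 2.** *Assume (A) or (B). Then the integral in*

$$C=1+\frac1\mu\int_0^\infty\mathbb E\big[(\eta(Q)-\kappa Q)\,\mathcal E(uw_*,Y)\big]\,du \tag{4.1}$$

*converges absolutely, $C>0$, and*

$$\lim_{\ell\to\infty}\frac{\int_{\{e'x<-\ell\}}|g(x)-C\phi(x)|\,dx}{\int_{\{e'x<-\ell\}}\phi(x)\,dx}=0. \tag{4.2}$$

*In particular,*

$$\mathbb P[N<-\ell]\sim C\,\Phi\Big(\frac{\beta-\ell}{\sqrt v}\Big)\qquad\text{as }\ell\to\infty.$$

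Under (A), the tail is asymptotic to $C\Phi(\beta-\ell)$, so service and patience enter only through $C$. Moreover, given $N<-\ell$, the phase counts are asymptotically independent normal variables conditioned on their sum being below $-\ell$. If $\eta(q)=\alpha q$, then (4.1) shows that $C-1$ has the sign of $\alpha-\kappa$.

The conditions enter only through the next estimate. It says that a queue is unlikely under the exponential tilts that produce idleness.

**Proposition 2.** *Under (A) or (B), for all $\lambda,t\ge0$,*

$$\mathbb E\big[Q\,\mathcal E(\lambda w(t),Y)\big]\le Ke^{-c\lambda m(t)}.$$

*Proof of Theorem 2.* Take $\lambda=u/m(t)$ in Proposition 2 and let $t\to\infty$. Fatou's lemma gives

$$\mathbb E[Q\,\mathcal E(uw_*,Y)]\le Ke^{-cu}. \tag{4.3}$$

Since $\eta(Q)\le KQ$, the integral in (4.1) converges absolutely.

*Step 1: a formula for the ratio.* Let $g_0$ be the density of $Y$, and let $\phi_0$ be the centered normal density with covariance $\Xi$. Let $\pi_t(x,\cdot)$ be the normal density with mean $e^{-Rt}x$ and covariance $\Xi_t$. Write $P_t$ for the associated semigroup, and put $k_t(x,y)=\pi_t(x,y)/\phi_0(y)$.

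For $\varphi\in C_c^\infty$, the basic adjoint relationship for (2.4), applied to $P_t\varphi$, gives

$$\frac d{dt}\mathbb EP_t\varphi(Y)=-\mathbb E[b_1(Q)'\nabla P_t\varphi(Y)].$$

Also $\mathbb EP_t\varphi(Y)\to\int\varphi\phi_0$ as $t\to\infty$. Write $y=e^{-Rt}x+\Xi_t^{1/2}G$, so that $G$ is standard normal under $\pi_t(x,\cdot)$. Since $\Xi_t\succeq c\min\{t,1\}I$,

$$|\nabla_x\pi_t(x,y)|\le Km(t)(1+t^{-1/2})\,|G|\,\pi_t(x,y). \tag{4.4}$$

We may therefore integrate in $t$ and use Fubini's theorem. For almost every $y$,

$$\frac{g_0(y)}{\phi_0(y)}=1+\int_0^\infty\mathbb E\big[b_1(Q)'\nabla_xk_t(Y,y)\big]\,dt. \tag{4.5}$$

Put $\lambda=(\ell-\beta)/v$ and assume $\lambda\ge1$. Let $\phi_\lambda$ be $\phi_0$ conditioned on $\{e'y<-\lambda v\}$, and let $\|\cdot\|_\lambda$ be the $L^1(\phi_\lambda)$ norm. Then (4.2) says that $\|g_0/\phi_0-C\|_\lambda\to0$.

*Step 2: domination.* Let $s_t^2=e'\Xi_te=v-w(t)'\Xi w(t)$. Under $\pi_t(x,\cdot)$, the event $e'y<-\lambda v$ says that a unit-variance projection $G_1$ of $G$ exceeds $\zeta=(\lambda v+w(t)'x)/s_t$. Now

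$$\mathbb E[|G|;G_1>\zeta]\le Ke^{-(\zeta^+)^2/2}\le Ke^{-\lambda s_t\zeta+\lambda^2s_t^2/2}=Ke^{-\lambda^2v/2}\mathcal E(\lambda w(t),x).$$

Under $\phi_0$ the same event has probability at least $c\lambda^{-1}e^{-\lambda^2v/2}$. By (4.4),

$$\|\nabla_xk_t(x,\cdot)\|_\lambda\le K(1+t^{-1/2})\,\lambda m(t)\,\mathcal E(\lambda w(t),x). \tag{4.6}$$

By Proposition 2, the integrand in (4.5) has norm at most $K(1+t^{-1/2})\lambda m(t)e^{-c\lambda m(t)}$. So the contribution of $t\le1$ tends to zero. For $t\ge1$, substitute $u=\lambda m(t)$, for which $|dt|=du/(u\kappa(t))$. The new integrand has norm at most $Ke^{-cu}$, uniformly in $\lambda$.

*Step 3: the limit.* Fix $u>0$ and $x$, and let $\lambda\to\infty$ with $\lambda m(t)=u$. Then $t\to\infty$, $\lambda w(t)\to uw_*$ and $|e^{-Rt}|=O(1/\lambda)$.

Write $y=-\lambda\Xi e+\Delta$. Under $\phi_\lambda$, the vector $\Delta$ is a Gaussian vector with a fixed law plus an independent overshoot in the direction $-\Xi e$. The overshoot is stochastically smaller than a fixed half-normal variable. Hence every exponential moment of $|\Delta|$ is bounded in $\lambda$.

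Since $\Xi-\Xi_t=e^{-Rt}\Xi e^{-R't}=O(\lambda^{-2})$, both

$$y_1=e^{-R't}\Xi_t^{-1}y\qquad\text{and}\qquad y_2=e^{-R't}\Xi^{-1}y$$

equal $-uw_*+o(1)(1+|\Delta|)$. The formula for the normal density gives, with errors independent of $y$,

$$\log k_t(x,y)=x'y_1-\tfrac12y_1'\Xi y_2+o(1),\qquad \nabla_x\log k_t(x,y)=y_1+o(1).$$

Here $y_1'\Xi y_2=y'(\Xi_t^{-1}-\Xi^{-1})y\ge0$. Thus $\nabla_xk_t$ is bounded by $Ke^{K|\Delta|}$ and converges uniformly for bounded $\Delta$. Therefore

$$\big\|\nabla_xk_t(x,\cdot)+uw_*\mathcal E(uw_*,x)\big\|_\lambda\to0.$$

We now use dominated convergence twice. For the expectation in (4.5), use (4.6), Theorem 1 and the bound $\mathcal E(\lambda w(t),Y)\le e^{Ku(1+|Z|)}$, which holds because $Y\ge Z+\beta\gamma$. For the integral in $u$, use Step 2 and (4.3). Since $-w_*'b_1(q)/\kappa=(\eta(q)-\kappa q)/\mu$, the limit of (4.5) is (4.1). This proves (4.2).

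*Step 4: positivity of $C$.* Let $M(u)=\mathbb E\mathcal E(uw_*,Y)$. Apply Itô's formula to $e^{-uw_*'Y(t)}$ in stationarity; Theorem 1 supplies the integrability. Using $w_*'\Sigma w_*=2\kappa w_*'\Xi w_*$, we get

$$\dot M(u)=\mu^{-1}\mathbb E[(\eta(Q)-\kappa Q)\mathcal E(uw_*,Y)].$$

So $C=\lim_{u\to\infty}M(u)$, and it suffices to bound $M$ below.

Let $u=e^{\kappa T}$ with $T\ge0$, and let $Y^0(s)=e^{-Rs}Y(0)+U(s)$. If $e'Y^0<\beta$ throughout $[0,T]$, then $Y=Y^0$ there. Moreover,

$$\mathcal E(uw_*,Y^0(T))=\mathcal E(w_*,Y(0))\exp\Big(-\int_0^Te^{\kappa s}w_*'\sigma\,dB(s)-\frac12\int_0^Te^{2\kappa s}w_*'\Sigma w_*\,ds\Big).$$

By the Cameron–Martin theorem, weighting by the last factor replaces $e'U(s)$ by

$$\hat U(s)=e'U(s)-e^{\kappa s}e'\Xi_sw_*,$$

which does not depend on $T$. Since $e'\Xi w_*>0$ and $U(s)=o(s)$ almost surely, $\hat U(s)\to-\infty$. Hence $S=\sup_{s\ge0}(\hat U(s)-\beta)/m(s)$ is less than $+\infty$ almost surely.

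Choose $S_0>0$ with $\mathbb P[S<S_0]\ge1/2$. If $Y(0)\le-S_0\gamma$ and $S<S_0$, then $w(s)'Y(0)+\hat U(s)<\beta$ for all $s$. It follows that

$$M(u)\ge\tfrac12\,\mathbb E[\mathcal E(w_*,Y);\,Y\le-S_0\gamma]\qquad\text{for all }u\ge1.$$

The right side is positive because $g>0$. ∎

### 4.2. Sensitivity for other arrival processes

For exponential service and any $\eta$, the density is proportional to $\exp(-(x+\beta)^2/(1+c_a^2))$ on $x<0$. Its exponent $-1/(1+c_a^2)$ is the one that He and Dai adopt for all service distributions. Let $\underline L$ and $\overline L$ be the lower and upper limits of $\ell^{-2}\log\mathbb P[N<-\ell]$ as $\ell\to\infty$.

**Theorem 3.**

(a) *For all parameters, $-1/(2v)\le\underline L\le\overline L\le-1/(2\tau)$.*

(b) *If $c_a^2\ne1$, there is a two-phase service distribution with mean $1/\mu$ for which $\underline L>-1/(1+c_a^2)$, for every $\beta$ and $\eta$ satisfying (2.2).*

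(c) *Let $c_a^2=0$ and $\eta(q)=\alpha q$, and let service be Erlang-$d$ with mean one. If $d$ is large enough, and $\alpha$ is large enough given $d$, then $\underline L\ge-1/(3v)$.*

By (a) and (b), the exponent is insensitive if and only if $c_a^2=1$. In (c) with $\beta>0$, the exponent without abandonment is $-1/(2v)$ by Theorem 2. So the exponent depends on patience, and Theorem 2 is false if both (A) and (B) are dropped.

We use a standard lower bound along a prescribed path.

**Proposition 3.** *Let $u:[0,T]\to\mathbb R^d$ be bounded and measurable, and put $J=\int_0^Tu'\Sigma u\,dt$. Let $x(\cdot)$ solve*

$$\dot x=-Rx+b_1((e'x)^+)+\Sigma u,\qquad x(0)=0.$$

*Assume that $\eta$ is linear or that $e'x\le0$ on $[0,T]$. Then there are $c$ and $K$ such that*

$$\mathbb P[\,|X-\ell x(T)|\le K\,]\ge c\,e^{-\ell^2J/2}\qquad\text{for all }\ell>0.$$

*In particular, if $e'x(T)<0$, then $\underline L\ge-J/(2(e'x(T))^2)$.*

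*Proof of Theorem 3.* (a) The upper bound follows from Theorem 1, since $2V\ge(e'z)^2$ and $e'Z=-N^-$. For the lower bound, take $u(t)=-w(T-t)$. The solution of the linear equation has $e'x(t)=-\Lambda(t,T)\le0$, so it also solves the equation of Proposition 3. Here $J=\Lambda(T,T)$, which tends to $v$ as $T\to\infty$.

(b) The quantity $\mu\int_0^\infty\bar F^2$ equals $5/8$ for the Erlang-2 distribution. For a hyperexponential distribution with two distinct rates it equals $\mu\sum_{i,j}p_ip_j/(\nu_i+\nu_j)$. This is less than $1/2$, because $4/(\nu_i+\nu_j)\le1/\nu_i+1/\nu_j$ with strict inequality for $i\neq j$. Use the first distribution if $c_a^2>1$ and the second if $c_a^2<1$. Then $2v>1+c_a^2$ by (2.5), and (a) applies.

(c) We use a path that first causes abandonments and then lets the system drain. Take $s=1/2$, $T=3/4$ and

$$u(r)=\bar F(T)w(s-r)1_{\{r\le s\}}-w(T-r).$$

The continuous function $\zeta(t)=\int_0^tw(t-r)'\Sigma u(r)\,dr$ does not depend on $\alpha$, and

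$$J=\bar F(T)\zeta(s)-\zeta(T)=\Lambda(T,T)+\bar F(T)^2\Lambda(s,s)-2\bar F(T)\Lambda(s,T).$$

Let $q(t)=(e'x(t))^+$ and $\bar q(t)=\int_0^tq(r)\,dr$. Variation of constants gives $e'x(t)=\zeta(t)+\int_0^t(f-\alpha\bar F)(t-r)q(r)\,dr$. Hence

$$\zeta(t)-\alpha\bar q(T)\le e'x(t)\le\zeta(t)-\big(\alpha\bar F(T)-\sup f\big)\bar q(t).$$

Since $\bar q$ increases only where $e'x>0$, the right inequality gives $\bar q(T)=O(1/\alpha)$ as $\alpha\to\infty$. The left inequality gives $\bar q(T)\ge\int_0^T(\zeta(t)-\alpha\bar q(T))^+dt$. Therefore $\liminf_{\alpha\to\infty}\alpha\bar q(T)\ge\zeta(s)$, and the right inequality yields

$$\limsup_{\alpha\to\infty}e'x(T)\le\zeta(T)-\bar F(T)\zeta(s)=-J.$$

By Proposition 3, it remains to show that $J>3v/2$ for large $d$.

We have $\gamma_j=1/d$ and $w_j(t)=\mathbb P[\Pi_1(td)\le d-j]$, where $\Pi_1$ and $\Pi_2$ denote independent unit Poisson processes. For $0<t_1\le t_2\le T$, the sum in (2.6) for $\Lambda(t_1,t_2)$ equals

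$$d^{-1}\,\mathbb E\big(\min\{\Pi_1(t_1d),d\}-\Pi_2(t_2d)\big)^+ .$$

As $d\to\infty$, this is asymptotic to $\sqrt{t_1/(\pi d)}$ if $t_1=t_2$, by the central limit theorem and uniform integrability. It is exponentially small if $t_1<t_2$. The integral in (2.6) is at most $F(T)$, which is also exponentially small. Finally, for independent service times $S_1$ and $S_2$,

$$v=\int_0^\infty F\bar F\,dt=\mathbb E(S_1-S_2)^+\sim(\pi d)^{-1/2}.$$

Thus $J/v\to\sqrt{3/4}+\sqrt{1/2}>3/2$. ∎

## 5. Validity of the reference densities

In this section the covariance is $\varrho\Sigma$. By the scaling in Section 2.1, Theorem 1 gives $g\le Ke^{-W/\varrho}$, and Proposition 3 holds with $J/\varrho$ in place of $J$.

He and Dai (2011, Sections 5.2 and 5.3) propose two kinds of product density. The first is for $\beta>0$ and satisfies

$$-\log r_0(x)=\frac{|x^-|^2}{1+c_a^2}+a_0\,e'x^++O(1+|x^-|),\qquad a_0=\frac{2\beta}{c_a^2+c_s^2}.$$

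The second is Gaussian on both sides:

$$-\log r_\alpha(x)=\frac{|x^-|^2}{1+c_a^2}+A|x^+|^2+O(1+|x|),\qquad A=\frac{\alpha}{\mu(c_a^2+c_s^2)}.$$

Here $\alpha>0$ is the abandonment rate in their first model and an auxiliary rate in their second.

**Theorem 4.** *Let $d\ge2$.*

(a) *If $\beta>0$ and $\varrho\le1$, then $r_0$ satisfies (1.1), for every $c_a^2$, every phase-type distribution and every $\eta$.*

(b) *Let $c_a^2=1$, let service be hyperexponential, and let $\alpha\le\liminf_{q\to\infty}\eta(q)/q$. Then $r_\alpha$ satisfies (1.1) if*

$$\varrho<2\qquad\text{and}\qquad A<\frac{(2-\varrho)(4-\varrho)}{4\varrho}. \tag{5.1}$$

(c) *Let $\eta(q)=\alpha q$, and fix all other parameters. Then $r_\alpha$ violates (1.1) for all sufficiently large $\alpha$. For $c_a^2=1$ and two-phase hyperexponential service, it does so whenever $A>1/(\varrho\gamma_1\gamma_2)-1/2$.*

(d) *If $\eta(\infty)=\infty$, then*

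$$r_*(x)=\exp\Big(-\frac1\varrho\Big[\frac{V(x)}\tau+a_{1/(2\tau)}H(q)\Big]\Big)$$

*satisfies (1.1) and has finite moments of all orders.*

*Proof.* We use $x^-\le z^-$ and $x^+\le z^++pq$.

(a) We have $-\log r_0\le|z|^2/(1+c_a^2)+a_0q+K(1+|z|)$. Apply Theorem 1(i) with $a=3a_0/4<a^*$, and note that $2V\ge|z|^2/\max_j\gamma_j$. Since $\max_j\gamma_j<1$ and $\tau\le1+c_a^2$, taking $\theta$ close to $1/\tau$ gives $g^2/r_0\le Ke^{-c|z|^2-cq}$.

(b) Put $s_\pm=e'z^\pm$. By Cauchy–Schwarz, $2V\ge(s_++s_-)^2$. Also

$$-\log r_\alpha\le\tfrac12s_-^2+A(s_++q)^2+K(1+|x|).$$

If $e'x\le0$, then $q=0$ and $s_+\le s_-$, so $2V\ge s_-^2+3s_+^2$. Condition (5.1) gives $1/\varrho>1/2$ and $3/\varrho>A$. Theorem 1(i) with $\theta$ close to one then gives $g^2/r_\alpha\le Ke^{-c|x|^2}$ on this half-space.

If $e'x>0$, then $s_+=s_-=s$ and $V\ge2s^2$. Apply Theorem 1(ii) with $\theta=1/2$, and use (3.1). For every $\varepsilon>0$,

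$$g^2\le K\exp\big(-[2s^2+(2A-\varepsilon)q^2]/\varrho\big).$$

So it suffices that $(2/\varrho-1/2)s^2+(2A/\varrho)q^2-A(s+q)^2$ be positive definite. By Cauchy–Schwarz this holds if $A/(2/\varrho-1/2)+\varrho/2<1$, which is (5.1).

(c) Let $x^0=(1,-1,0,\dots,0)'$. Apply Proposition 3 to the path $x(t)=tx^0$ on $[0,1]$, with $u=\Sigma^{-1}(\dot x+Rx)$. Since $e'x(t)=0$, the cost $J$ does not depend on $\alpha$. Let $O_\ell$ be the resulting ball around $\ell x^0$. If (1.1) holds, then by Cauchy–Schwarz

$$c\,e^{-\ell^2J/\varrho}\le\Big(\int_{O_\ell}g\Big)^2\le K\int_{O_\ell}r_\alpha\le K\exp\Big(-\Big(A+\frac1{1+c_a^2}\Big)\ell^2+K\ell\Big).$$

This is impossible for large $\ell$ once $A+1/(1+c_a^2)>J/\varrho$.

In the two-phase hyperexponential case, label the phases so that $\nu_1\ge\nu_2$, and use $x_j(t)=x^0_j\sinh(\nu_jt)/\sinh(\nu_jT)$ instead. The ratio of hyperbolic sines is nonincreasing in $\nu_j$, so $e'x(t)\le0$. The cost is $J=\sum_j[\gamma_j(1-e^{-2\nu_jT})]^{-1}$, which tends to $1/(\gamma_1\gamma_2)$ as $T\to\infty$.

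(d) By continuity of $a_\theta$, choose $\theta$ slightly above $1/(2\tau)$ and $a<a_\theta$ with $2a>a_{1/(2\tau)}$. Theorem 1(ii) gives $g^2/r_*\le Ke^{-c(V+H(q))}$. Both claims follow because $V+H(q)$ grows superlinearly. ∎

For $\varrho=1$, condition (5.1) reads $\alpha<\frac34\mu(1+c_s^2)$. This contains the range $\alpha<\min_j\nu_j$ studied by Goldberg, Mukherjee and Li (2018), since $\min_j\nu_j\le\mu$ and $c_s^2\ge1$.

Part (a) covers the underloaded runs in Section 6 of He and Dai (2011). Their overloaded runs have $\varrho<1.08$, so the bound in (5.1) exceeds $0.6$. With one exception these runs have $A\le1/4$ and satisfy the hypotheses of (b). The exception is the comparison run with $\alpha=20.9$ in their Example 4, which our criteria do not decide for either value of $n$.

The failure in (c) has a simple cause. A product over the entries of $x$ penalizes a surplus in any one phase at the abandonment rate, even when nobody is waiting. The density $r_*$ is instead a product over the entries of $z$ and the queue length $q$.

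## 6. Concluding remarks

With Poisson arrivals, Erlang's product form governs the idle side of both diffusion models up to a single constant. The reason is identity (3.2), by which one quadratic form controls the customers in service whether or not there is a queue.

Several questions remain. We have not determined the idle exponent when both (A) and (B) fail. We have not located the exact threshold between parts (b) and (c) of Theorem 4. That theorem concerns condition (1.1) only: it does not say what the finite element algorithm returns when (1.1) fails, and we have not tested $r_*$ numerically.

## Appendix

### Proof of Proposition 1

(a) Put $D=\operatorname{diag}(\nu)\Gamma$. The covariance in Section 4.3 of He and Dai (2011), at $\rho=1$, is

$$\mu\big(c_a^2pp'+\operatorname{diag}(p)-pp'\big)+\big(\operatorname{diag}(P'De)-P'DP\big)+(I-P')D(I-P).$$

The first two terms are positive semidefinite, and the last is positive definite. The identity $(I-P')De=\mu p$ gives $\mu\operatorname{diag}(p)+\operatorname{diag}(P'De)=D$. So the sum is $2D-P'D-DP+\mu(c_a^2-1)pp'$, which is (2.3). Positivity at $c_a^2=0$ gives $\mu pp'\preceq\Sigma_0$, and hence $\Sigma\preceq\tau\Sigma_0$.

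(b) For large $K$, the matrix $KI-R'$ is nonnegative. By the Perron–Frobenius theorem, $R'$ has a real eigenvalue $\kappa$ such that every different eigenvalue has strictly larger real part. Transience gives $\kappa>0$. The Jordan form then gives

$$e^{-R't}=t^ke^{-\kappa t}(E+o(1))$$

for an integer $k\ge0$ and a matrix $E\ne0$ with $R'E=\kappa E$. The entries of $E$ are nonnegative, so $Ee\ne0$. Take $w_*=Ee/\gamma'Ee$. Then $\kappa=\gamma'R'w_*=\mu p'w_*$.

The function $\kappa(t)=\mu p'w(t)/m(t)$ is positive and continuous, and it tends to $\kappa$. Finally, the entries of $e^{-Rt}$ are nonnegative and sum to $e'w(t)\le m(t)/\gamma_0$.

(c) We have $w(r)'\Sigma_0w(r+t-s)=-\frac d{dr}[w(r)'\Gamma w(r+t-s)]$. So (2.3) gives

$$\Lambda(s,t)=m(t-s)-w(s)'\Gamma w(t)+\mu(c_a^2-1)\int_0^s\bar F(r)\bar F(r+t-s)\,dr.$$

Substituting $m(t-s)=m(t)+\mu\int_0^s\bar F(r+t-s)\,dr$ gives (2.6). Therefore

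$$e'\Xi w(t)=\lim_{s\to\infty}\Lambda(s,s+t)\ge F(1)\,m(t+1)\ge c\,m(t),$$

where the last step uses the upper bound on $\kappa(\cdot)$. ∎

### Proof of Proposition 2

Write $w=w(t)$ and $m=m(t)$.

*Case (A).* Here $\Xi=\Gamma$ and $\tau=1$. On $\{Q>0\}$ we have $e'Z=0$, so

$$w'Y=w'Z+\bar F(t)Q+\beta m\ge(w-me)'Z+\beta m.$$

Take $\theta=1-\gamma_0/2$. Young's inequality gives

$$-\lambda(w-me)'Z\le\theta V(X)+\frac{\lambda^2}{2\theta}(w'\Gamma w-m^2).$$

Since $w'\Gamma w\le m^2/\gamma_0$, we have $(1-\theta)w'\Gamma w-m^2\le-m^2/2$. Hence

$$\mathbb E[Q\,\mathcal E(\lambda w,Y)]\le\mathbb E\big[Qe^{\theta V(X)}\big]\exp\big(|\beta|\lambda m-\lambda^2m^2/4\big).$$

The expectation on the right is finite by Theorem 1.

*Case (B).* The function $\Psi(s,q)=w(s)'b_1(q)=qf(s)-\eta(q)\bar F(s)$ is nonnegative, nondecreasing in $q$ and uniformly Lipschitz in $q$. For the stationary process on $[0,T]$, variation of constants in (2.4) gives

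$$N(s)=-\beta+w(s)'Y(0)+e'U(s)+\int_0^s\Psi(s-r,N(r)^+)\,dr. \tag{A.1}$$

It also gives $w'Y(T)\ge w(t+T)'Y(0)+w'U(T)$. As $\Xi_T\preceq\Xi$, it follows that

$$\mathcal E(\lambda w,Y(T))\,e^{\lambda w(t+T)'Y(0)}\le\exp\big(-\lambda w'U(T)-\tfrac12\lambda^2w'\Xi_Tw\big).$$

The right side is a Cameron–Martin density. Weighting by it leaves the law of $Y(0)$ unchanged and replaces $e'U(s)$ in (A.1) by $e'U(s)-\lambda\Lambda(s,t+T)$.

Let $\hat N$ solve the shifted equation. Since $\Lambda\ge0$ and $\Psi$ is monotone, Picard iteration gives $\hat N\le N$. Substituting this in (A.1) gives $\hat N(T)\le N(T)-\lambda\Lambda(T,t+T)$. Therefore

$$\mathbb E\big[Q(T)\,\mathcal E(\lambda w,Y(T))\,e^{\lambda w(t+T)'Y(0)}\big]\le\mathbb E\big(N-\lambda\Lambda(T,t+T)\big)^+ .$$

Let $T\to\infty$. The last factor on the left tends to one, and the law of $Y(T)$ does not depend on $T$. Fatou's lemma for convergence in distribution gives

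$$\mathbb E[Q\,\mathcal E(\lambda w,Y)]\le\mathbb E(N-\lambda e'\Xi w)^+.$$

This is at most $Ke^{-c\lambda m}$, by Proposition 1(c) and the exponential moment of $Q$ in Theorem 1. ∎

### Proof of Proposition 3

Under either assumption, $\ell x(\cdot)$ solves the same equation with control $\ell u$. Start $X$ in stationarity, and consider the event

$$|X(0)|\le1,\qquad \sup_{t\le T}\Big|B(t)-\ell\int_0^t\sigma'u(s)\,ds\Big|\le1.$$

By the Cameron–Martin formula, Jensen's inequality and the symmetry of $B$, its probability is at least

$$\mathbb P[|X|\le1]\;\mathbb P\Big[\sup_{t\le T}|B(t)|\le1\Big]\,e^{-\ell^2J/2}.$$

The drift $b(x)$ is Lipschitz and differs from $-Rx+b_1(q)$ by a constant. On this event, Gronwall's inequality therefore bounds $|X(T)-\ell x(T)|$ by a constant that does not depend on $\ell$. ∎
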